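\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Multivariate Depth Saturation in Deep Neural Variation Spaces:\\ $d$ Hidden Layers for Tame Functions of $d$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

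\begin{document}
\maketitle

\begin{abstract}
The variation space $\cV_L$ consists of the functions that ReLU networks of depth $L$ and unlimited width approximate uniformly with bounded path norm. Nakhleh and Nowak showed that in one variable these spaces stop growing at $L=2$. They asked which functions the spaces contain in several variables, and whether they ever stop growing. We answer both questions for tame functions, meaning semialgebraic functions and, more generally, functions definable in an o-minimal structure. A tame function on the unit ball of $\R^d$ has finite norm at some depth if and only if it is Lipschitz, and it then has finite norm with $d$ hidden layers. For every $d$, there is a semialgebraic Lipschitz function for which $d-1$ hidden layers do not suffice. On tame domains of dimension $k<d$, the optimal number of hidden layers is $k+1$, whatever the ambient dimension. The upper bounds are uniform over tame families. In particular, for the functions computed by any fixed finite architecture built from the usual operations, the variation norm with $d$ hidden layers is equivalent to the Lipschitz norm, with constants independent of the weights. This equivalence also fails with one layer fewer.
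\end{abstract}

\section{Introduction}

A single hidden layer of unlimited width approximates every continuous function on a compact set. In the overparameterized regime, the contribution of depth therefore becomes visible only once the size of the weights is controlled. The \textit{function space} approach makes this precise by assigning to each function the least norm with which networks of a given depth can represent it. For one hidden layer, the resulting space is well understood (\cite{bach,savarese,ongie,parhi,siegel}). For deeper ReLU networks, the path norm (\cite{neyshabur,barron}) gives an increasing sequence of Banach spaces $\cV_2\subset\cV_3\subset\cdots$, where $\cV_L$ corresponds to $L-1$ hidden layers. These are the neural tree spaces of \cite{ew20} and the deep variation spaces of \cite{nn}.

\cite{nn} proved that depth \textit{saturates} in one variable: all of these spaces equal $\cV_2$. In several variables this fails, since pyramid functions lie in $\cV_3\setminus\cV_2$. They identify the characterization of the functions in $\cV_L$, $L\ge3$, as the main problem left open by their work, and they ask whether the spaces stabilize at some finite depth (Section 5.1 of that paper).

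Regularity alone is a poor guide to this problem. Every function in every $\cV_L$ is Lipschitz, yet for $d\ge5$ there are convex $C^2$ functions that belong to none of these spaces (Remark~\ref{rem:needed}). Such examples come from counting arguments and carry independent information at infinitely many scales. Functions given by a finite description are usually of a different kind. Eigenvalues of symmetric matrices, distances to algebraic sets, optimal values of polynomial programs, and the outputs of finite networks with standard activations are all \textit{tame}, that is, definable in an o-minimal structure. Tame functions can still have curved creases, cusps and nested singularities in every codimension. We determine exactly which of them have finite norm, and how much depth this requires. Our contributions are the following.

\begin{enumerate}
\item \textbf{An intrinsic characterization, and saturation at depth $d+1$.} A tame function on the unit ball of $\R^d$ lies in some $\cV_L$ if and only if it is Lipschitz, and it then lies in $\cV_{d+1}$ (Theorem~\ref{th:main}). In particular, in the plane the three-layer space contains every tame Lipschitz function. The proof rests on a superposition formula in which one ReLU layer removes one variable.

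\item \textbf{Dependence on the intrinsic dimension.} If the domain is a tame set of dimension $k<d$, possibly singular, then depth $k+2$ suffices, independently of $d$.

\item \textbf{Matching lower bounds.} Both depths are optimal for all $k$ and $d$ (Theorem~\ref{th:lower}). With one layer fewer, certain explicit semialgebraic functions require a norm that grows like a power of the inverse approximation error. Writing $\cT$ for the tame functions on the unit ball of $\R^d$, we obtain the complete picture
\begin{equation}\label{eq:chain}
\cT\cap\cV_1\subsetneq\cT\cap\cV_2\subsetneq\dots\subsetneq\cT\cap\cV_{d+1}=\cT\cap\cV_{d+2}=\dots=\cT\cap\Lip .
\end{equation}

\item \textbf{Norm equivalence for finite architectures.} Fix a finite architecture of any depth, possibly with smooth activations, attention and normalization layers. For all values of its weights, the $\cV_{d+1}$ norm of the computed function is within a constant factor of its Lipschitz norm (Corollary~\ref{cor:arch}). For the $\cV_d$ norm this is false, already for a tanh or GELU network with $O(d^2)$ neurons (Proposition~\ref{prop:arch}).
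\end{enumerate}

\section{Deep variation spaces and tame functions}

\subsection{The spaces $\cV_L$}

Write $|x|$ for the Euclidean norm, $\bB^d$ for the closed unit ball of $\R^d$, and $t_+:=\max\{t,0\}$. Let $\Omega\subset\bB^d$ be nonempty and compact. Following \cite{nn}, define subsets of $C(\Omega)$ by
\[
\cB_1:=\{x\mapsto w^\top x+b:\ |w|\le1,\ |b|\le1\},\qquad
\cB_{L+1}:=\overline{\aconv}\,\{g_+:g\in\cB_L\},
\]
where $\overline{\aconv}$ is the uniformly closed absolutely convex hull. The balls increase with $L\ge2$ (\cite{nn}, Proposition 3.7), and we let $\cB_\infty$ be the closure of $\bigcup_{L\ge2}\cB_L$. For $1\le L\le\infty$, put $\|f\|_{\cV_L}:=\inf\{M>0:f\in M\cB_L\}$, and let $\cV_L$ be the space on which this is finite. By induction, functions in $\cB_L$ are $1$-Lipschitz and bounded by $2$. Hence
\begin{equation}\label{eq:easy}
\|f\|_{\Lip}:=\max\{\Lip(f),\tfrac12\|f\|_\infty\}\le\|f\|_{\cV_L},\qquad 1\le L\le\infty .
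\end{equation}

It is convenient to leave the biases unpenalized. Define classes of finite networks on $\R^d$ by
\[
\cN_1:=\{x\mapsto w^\top x+b:\ |w|\le1,\ b\in\R\},\qquad
\cN_{L+1}:=\Big\{b+\sum_j a_j(g_j)_+:\ b\in\R,\ g_j\in\cN_L,\ \sum_j|a_j|\le1\Big\}.
\]
For any compact $\Omega\subset\R^d$, let $[f]_{L,\Omega}$ be the infimum of the $M>0$ such that $f$ is a uniform limit on $\Omega$ of functions in $M\cN_L$. This is a seminorm, possibly infinite, which vanishes on constants. We omit $\Omega$ when it is clear.

\begin{lemma}\label{lem:basic}
For $1\le L<\infty$, the following hold.
\begin{enumerate}
\item[(a)] $[f_+]_{L+1}\le[f]_L$ and $[f]_{L+1}\le2[f]_L$.
\item[(b)] If $S$ is affine and $S(\Omega)\subset\Omega'$, then $[g\circ S]_{L,\Omega}\le\Lip(S)\,[g]_{L,\Omega'}$.
\item[(c)] Let $\mu$ be a finite signed measure on a compact metric space. If $g_p(x)$ is jointly continuous in $(p,x)$, then $[\int g_p\,d\mu(p)]_L\le\|\mu\|_{\mathrm{TV}}\sup_p[g_p]_L$.
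\item[(d)] If $\Omega\subset\bB^d$, then $[f]_L\le\|f\|_{\cV_L}\le5^{L-1}[f]_L+\|f\|_\infty$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\subsection{Tame functions and families}\label{sec:tame}

An \textit{o-minimal structure} specifies, for each $n$, a Boolean algebra of subsets of $\R^n$ containing the semialgebraic sets. The specified sets must be closed under Cartesian products and linear projections, and those in $\R$ must be finite unions of points and intervals. We fix such a structure and call its sets \textit{tame}. A function is tame if its graph is. A family of sets $(A_\theta)_{\theta\in\Theta}$, indexed by a tame set $\Theta\subset\R^m$, is tame if $\{(\theta,x):x\in A_\theta\}$ is tame. A family of functions is tame if the family of graphs is.

The semialgebraic sets form the smallest example, and the reader may keep this case in mind throughout. Larger structures contain $\exp$ (\cite{wilkie}), and also $\arctan$ and the Gaussian distribution function (\cite{speissegger}). Tameness is a standard hypothesis in the optimization theory of neural networks (\cite{bolte}).

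We use the following facts, for which we refer to \cite{vdd}.
\begin{enumerate}
\item[(T1)] Anything defined from tame objects by a first-order formula is tame. This includes closures, interiors, derivatives, infima and unique minimizers.
\item[(T2)] A tame subset of $\R^d$ has empty interior if and only if it is nowhere dense, if and only if its dimension is less than $d$. Tame maps do not increase dimension. A tame function on $\R^d$ is $C^2$ on a dense open tame set.
\item[(T3)] A tame set has finitely many connected components, each tame. A tame function on $\R$ is continuous and monotone on each interval complementary to some finite set. In a tame family, the numbers of components and intervals are bounded, and they can be listed as tame families.
\end{enumerate}
We will also use the following observation.
\begin{enumerate}
\item[(T4)] Let $u$ be continuous on $\R^d$, and let finitely many tame sets cover $\R^d$. If $u$ is $K$-Lipschitz on every segment contained in one of these sets, then $u$ is $K$-Lipschitz.
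\end{enumerate}
Indeed, any segment splits into finitely many points and open segments, each contained in one of the sets.

\subsection{Comparison to earlier results}

The known sufficient conditions for finite norm concern mainly smooth or polyhedral functions, together with their compositions (\cite{ew20}). The Sobolev space $H^{(d+3)/2}$ embeds in $\cV_2$ (\cite{mao}), and \cite{maiale} showed that slightly less H\"older smoothness suffices for $\cV_3$. These conditions exclude even a single crease. \cite{brunck} recently proved that two hidden layers represent every continuous piecewise linear function exactly, so all such functions lie in $\cV_3$. Our lower bound shows that this collapse does not extend to functions with curved singularities. \cite{kinn} approximate indicators of tame sets by ReLU networks whose depth does not depend on the accuracy. Their results concern the number of weights needed for a given error, whereas membership in $\cV_L$ requires a norm that stays bounded as the error tends to zero.

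On the side of lower bounds, \cite{ongie} separated two from three layers. \cite{ew22} showed that the singular set of a function in $\cV_2$ lies in countably many hyperplanes, which rules out curved creases. Our lower bound starts from their observation and turns it into an operation that can be iterated. The separations of \cite{parkinson} and \cite{safran} are of a different type, as they compare finite costs while $d\to\infty$. The first concerns weight decay at depths two and three, and the second concerns width at all adjacent depths.

\section{Depth saturation of multivariate tame function classes}

We will argue by induction on the number of variables. Each step introduces a new real parameter, so we must work with families even to treat a single function.

\paragraph{Convention.} In Sections~\ref{sec:stacks} and~\ref{sec:reduce} and Appendices~\ref{app:stacks}--\ref{app:main}, all sets and functions depend on a parameter $\theta\in\Theta$, which is suppressed, and ``tame'' refers to the whole family. A quantity is \textit{fixed} if it does not depend on $\theta$. ``Lipschitz'' means Lipschitz with a fixed constant, and ``finitely many'' means a fixed number. Every statement is understood after splitting $\Theta$ into finitely many tame pieces, which are treated separately. Such splitting is harmless, because our aim is a bound that is uniform in $\theta$.

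\subsection{Stacks and lenses}\label{sec:stacks}

Let $d\ge2$ and let $v$ be a fixed unit vector. A function $\alpha:\R^d\to\R$ is \textit{$v$-cylindrical} if it is tame, Lipschitz, and constant on lines parallel to $v$. It is thus a function of $d-1$ variables. A \textit{lens} with direction $v$ is a set
\[
C=\{x:\alpha(x)<v^\top x<\beta(x)\},
\]
where $\alpha\le\beta$ are $v$-cylindrical. The two functions may coincide on large sets, so a lens can be bounded or disconnected. A \textit{stack} is a chain $E_0\subset E_1\subset\dots\subset E_N$, $N\ge1$, such that
\begin{equation}\label{eq:stack}
E_{i-1}=\{x:v_i^\top x\le\alpha_i(x)\},\qquad E_i=\{x:v_i^\top x\le\beta_i(x)\},\qquad i=1,\dots,N,
\end{equation}
for fixed unit vectors $v_i$ and $v_i$-cylindrical functions $\alpha_i\le\beta_i$. Its lenses are the disjoint open sets $C_i:=\{\alpha_i<v_i^\top x<\beta_i\}=\inte E_i\setminus E_{i-1}$. The direction may change from one lens to the next.

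The boundaries of a stack form what Valette calls a \textit{regular system of hypersurfaces}. Their existence is the one deep geometric result that we import. It originates in \cite{valette05}, and the version for families in o-minimal structures is the main step in the proof of the regular vector theorem in \cite{valette23}.

\begin{theorem}[\cite{valette05,valette23}]\label{th:valette}
Let $(A_\theta)_{\theta\in\Theta}$ be a tame family of subsets of $\R^d$, each with empty interior. Then $\Theta$ splits into finitely many tame pieces, over each of which there is a tame family of chains of the form \eqref{eq:stack} with $A_\theta\subset\partial E_{0,\theta}\cup\dots\cup\partial E_{N,\theta}$. On each piece, the number $N$, the vectors $v_i$, and a Lipschitz constant for the functions $\alpha_i,\beta_i$ are independent of $\theta$.
\end{theorem}

We need two consequences.

\begin{lemma}\label{lem:stack}
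Let $O_1,\dots,O_J$ be disjoint bounded open tame sets, and let $O_0$ be the complement of the closure of their union. There is a stack such that $\inte E_0$ and $\R^d\setminus E_N$ lie in $O_0$, and each lens $C_i$ lies in $O_{j(i)}$ for a fixed index $j(i)\in\{0,\dots,J\}$.
\end{lemma}

\begin{lemma}\label{lem:directions}
Let $O$ be a bounded open tame set and $e$ a fixed unit vector. Then $O$ contains finitely many disjoint lenses whose union is dense in $O$ and whose directions $v$ satisfy $|v-e|\le1/8$.
\end{lemma}
Both proofs are in Appendix~\ref{app:stacks}.

\subsection{One layer removes one variable}\label{sec:reduce}

Call a function \textit{reduced} if it is a finite sum of cylindrical functions, whose directions may differ. Since $d\ge2$, tame Lipschitz affine functions are reduced. Our goal is to write an arbitrary tame Lipschitz function as one ReLU layer applied to reduced functions.

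The first step removes curvature. A convex function of one variable is an integral of hinges, one for each value $p$ of its slope. If $f$ is convex in the direction $v$, we can apply this on every line parallel to $v$. The hinge with index $p$ then lies along the hypersurface $\{\partial_vf=p\}$. The second derivatives of $f$ may be unbounded, but the slope of this hypersurface depends only on their \textit{ratios}. Below, $\|\cdot\|$ denotes the operator norm of a matrix.

\begin{lemma}\label{lem:curv}
Let $f$ be tame and $1$-Lipschitz on $\R^d$. Let $C$ be a lens with direction $v$ on which $f$ is $C^2$ and $\partial_v^2f\ge\frac12\|D^2f\|>0$. There is a continuous tame function
\begin{equation}\label{eq:J}
J(x)=\int_{-1}^1\big(v^\top x-s_p(x)\big)_+\,dp-2\big(v^\top x-m(x)\big)_+
\end{equation}
that vanishes outside $C$, and there are two reduced functions such that $f-J$ agrees with one of them at each point of $C$. Here $m$ and $s_p$ are $v$-cylindrical, with $p\in[-1,1]$ counted among the parameters, and $s_p(x)$ is jointly continuous in $(p,x)$.
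\end{lemma}

The proof is in Appendix~\ref{app:curv}. After subtracting functions of this form, we will be left with a function that is piecewise reduced. Assembling the pieces through maxima and minima would cost further layers. The next lemma shows that the ordering in a stack allows all of them to be assembled in a single layer.

\begin{lemma}\label{lem:glue}
Let $F$ be a continuous tame function on $\R^d$ that vanishes outside a fixed ball. Suppose there are finitely many reduced functions $g_1,\dots,g_J$ with $F(x)\in\{g_1(x),\dots,g_J(x)\}$ for every $x$. Then $F$ is a finite sum of functions $\pm g_+$ with $g$ reduced.
\end{lemma}

The proof is in Appendix~\ref{app:glue}. The neurons of Lemmas~\ref{lem:curv} and~\ref{lem:glue} sit side by side in the same layer. Lemma~\ref{lem:directions} lets us align the lenses with a dominant eigenvector of the Hessian, and we arrive at the following superposition formula.

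\begin{proposition}\label{prop:reduce}
Let $d\ge2$, and let $f$ be a tame Lipschitz function on $\R^d$ that vanishes outside a fixed ball. Then
\begin{equation}\label{eq:super}
f(x)=\sum_{i=1}^n c_i\int_{-1}^1\big(g_{i,p}(x)\big)_+\,dp,\qquad x\in\R^d,
\end{equation}
where $n$ and the real numbers $c_i$ are fixed. Each $g_{i,p}$ is reduced, with $p$ counted among the parameters, and is jointly continuous in $(p,x)$.
\end{proposition}
The proof is in Appendix~\ref{app:reduce}.

\subsection{The saturation theorem}

For $1\le k\le d$, define
\[
L^*(k,d):=\min\{k+2,\ d+1\}.
\]

\begin{theorem}\label{th:main}
Let $(f_\theta:\Omega_\theta\to\R)_{\theta\in\Theta}$ be a tame family of functions, where each $\Omega_\theta\subset\bB^d$ is nonempty, compact and of dimension at most $k$. There is a constant $C$, depending only on the family, such that
\begin{equation}\label{eq:main}
\|f_\theta\|_{\Lip}\le\|f_\theta\|_{\cV_L}\le C\,\|f_\theta\|_{\Lip}
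\end{equation}
for all $\theta\in\Theta$ and all $L^*(k,d)\le L\le\infty$. In particular, for a single tame function $f$ on such a domain,
\[
f\in\cV_\infty\iff f\text{ is Lipschitz}\iff f\in\cV_{L^*(k,d)}.
\]
\end{theorem}

\begin{remark}\label{rem:needed}
Tameness cannot be replaced by convexity or by moderate smoothness. For finite $L$, the $L^2$ metric entropy of $\cB_L$ on $\bB^d$ is $O(\epsilon^{-2})$ (\cite{nn}, Theorem 3.3), while that of a ball of $C^r$ is at least of order $\epsilon^{-d/r}$. For $r<d/2$, the closed sets $M\cB_L\cap C^r$ therefore have empty interior in $C^r$. By Baire's theorem, some $C^r$ function lies in no $\cV_L$ with $L<\infty$; see \cite{ew21} for arguments of this kind. When $d\ge5$ we may take $r=2$ and add a multiple of $|x|^2\in\cV_2$ to make this function convex.

The constant $C$ must depend on the family. A zigzag on $[-1,1]$ with slopes $\pm1$ and $n$ kinks has norm at least $n$ at every depth (\cite{nn}, Lemma 4.1 and Theorem 4.3).
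\end{remark}

The proof of Theorem~\ref{th:main} is in Appendix~\ref{app:main}. Iterating Proposition~\ref{prop:reduce} gives depth $d+1$. When $k<d$, we cover the domain by Lipschitz graphs over $k$-dimensional subspaces. The graphs, and the values of $f$ on them, are described by tame functions of $k$ variables, which need depth $k+1$. One more layer matches $f$ on each graph without disturbing the graphs already treated.

\subsection{Tightness of the depth bound}

The neurons of the first layer bend along hyperplanes, and a hyperplane can pass close to only a small part of a twisted curve. If we magnify a network around a random point of such a curve, most of its first layer becomes affine, and the network effectively loses a layer. To state this precisely, for $f\in C(\Omega)$ put
\[
e_L(f,M):=\inf_{g\in M\cN_L}\|f-g\|_{C(\Omega)} .
\]

\begin{lemma}\label{lem:zoom}
Let $\Omega\subset R\bB^n$ and $\Omega^*\subset\R^{n+1}$ be compact, with $f\in C(\Omega)$ and $f^*\in C(\Omega^*)$. Let $y$ be uniformly distributed on a compact interval, and let $c(y)\in\R^{n+1}$ and $r(y)\ge r_0>0$ be continuous. Put $\iota_y(u):=c(y)+r(y)(0,u)$. Suppose that
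\begin{enumerate}
\item[(i)] $\iota_y(\Omega)\subset\Omega^*$ and $f^*\circ\iota_y=r(y)f$ on $\Omega$, for every $y$;
\item[(ii)] $\Pr\{\dist(c(y),H)\le R\,r(y)\}\le\delta$ for every affine hyperplane $H\subset\R^{n+1}$.
\end{enumerate}
Then, for all $L\ge1$ and $M>0$,
\[
e_L(f,M)\le r_0^{-1}e_{L+1}(f^*,M)+MR\delta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:zoom}. Placing small copies of $f$ along a curve thus costs one dimension and forces one more layer.

\begin{theorem}\label{th:lower}
For all $1\le k\le d$, there are a compact semialgebraic set $\Omega\subset\bB^d$ of dimension $k$, a semialgebraic Lipschitz function $f$ on $\Omega$, and constants $a,c>0$ such that, with $L:=L^*(k,d)-1$,
\[
\inf\{\|f-g\|_\infty:\ \|g\|_{\cV_L}\le M\}\ge cM^{-a}\qquad\text{for all }M\ge1 .
\]
In particular, $f\notin\cV_L$. When $k=d$, one may take $\Omega=\bB^d$.
\end{theorem}

\begin{remark}
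For $2\le L<\infty$, the spaces built from Leaky ReLU, GELU, SiLU, Mish, ELU and centered softplus coincide with the ReLU spaces (\cite{nn}, Lemma 2.7). The characterization of their tame members, and the optimal depth, are therefore the same for all of these activations.
\end{remark}

The proof of Theorem~\ref{th:lower} is in Appendix~\ref{app:lower}. Together, Theorems~\ref{th:main} and~\ref{th:lower} give \eqref{eq:chain}. Indeed, for $1\le L\le d$ they provide a semialgebraic function in $\cV_{L+1}\setminus\cV_L$ on $\bB^L$. By Lemma~\ref{lem:basic}(b,d), it keeps both properties when viewed as a function of the first $L$ coordinates on $\bB^d$.

\section{Consequences for finite networks and interpolation}

Consider a finite architecture with $d$ inputs and one output. It may be assembled from affine maps, products, quotients, square roots, maxima, $\exp$, $\log$, $\arctan$ and the Gaussian distribution function. This covers the usual activations, as well as pooling, gating, softmax attention and normalization. Let $f_\theta$ be the function computed with weights $\theta$, where $\theta$ ranges over all weights for which the output is defined on $\bB^d$. This family is tame in the structure of \cite{speissegger}, so Theorem~\ref{th:main} applies.

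\begin{corollary}\label{cor:arch}
For each such architecture there is a constant $C$ such that, on $\bB^d$,
\[
\|f_\theta\|_{\Lip}\le\|f_\theta\|_{\cV_{d+1}}\le C\,\|f_\theta\|_{\Lip}\qquad\text{for all }\theta .
\]
\end{corollary}

The right-hand side involves the actual Lipschitz constant of $f_\theta$, which can be far smaller than a product of layer norms. A network may achieve a small Lipschitz constant through cancellation among very large weights. The corollary says that wide ReLU networks with $d$ hidden layers reproduce the same function at a path norm that does not depend on those weights. The number of layers is again optimal.

\begin{proposition}\label{prop:arch}
Let $\sigma:\R\to\R$ be real analytic, Lipschitz and not affine, such as tanh, GELU, SiLU or softplus. For every $d$, there are networks with skip connections and $1+d(d-1)/2$ neurons with activation $\sigma$, all of the same architecture, whose Lipschitz norms on $\bB^d$ are bounded and whose $\cV_d$ norms are unbounded.
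\end{proposition}

The proof is in Appendix~\ref{app:arch}. Finally, finite norm gives a learning rate whose exponent does not depend on the dimension.

\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{th:main}, let $f=f_\theta$ be Lipschitz and let $L^*(k,d)\le L<\infty$. Let $\hat f$ interpolate $f$ with minimal $\cV_L$ norm at $N$ independent samples from any distribution $P$ on $\Omega_\theta$. Then
\[
\bE\|\hat f-f\|_{L^1(P)}\le C'\|f\|_{\Lip}\sqrt{L/N},
\]
where $C'$ depends only on the family.
\end{corollary}
\begin{proof}
The function $\hat f-f$ vanishes on the sample and lies in $2\|f\|_{\cV_L}\cB_L$. By symmetrization and contraction, its expected $L^1(P)$ norm is at most $4\|f\|_{\cV_L}$ times the Rademacher complexity of $\cB_L$. The latter is $O_d(\sqrt{L/N})$ (\cite{golowich}; \cite{nn}, Lemma 3.1). Now apply \eqref{eq:main}.
\end{proof}

\section{Conclusion, discussion, and open problems}

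For tame functions, Lipschitz continuity is the only obstruction to finite norm, and the dimension of the domain determines how much depth can be needed. On a ball in $\R^d$, each of the first $d$ hidden layers admits new tame functions, and later layers admit none. The saturation at depth two found by \cite{nn} is thus, for tame functions, the first case of a rule that holds in every dimension. Our results do not describe the members of $\cV_L$ that are not tame. They also leave the following questions.

\subsection{Size of the constants}
We give no estimate for the constant in Theorem~\ref{th:main}, and layers beyond $L^*(k,d)$ may reduce it substantially. For semialgebraic functions of a fixed number of variables, is it polynomial in the number and degrees of the defining polynomials? Our method would require a quantitative form of Theorem~\ref{th:valette}.

\subsection{Other representation costs}
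Weight decay controls the path norm (\cite{nn}, Proposition 2.9), so our lower bounds on depth apply to it as well. The upper bound does not transfer directly, because the neurons in \eqref{eq:super} use a different subnetwork for each $p$. Does every semialgebraic Lipschitz function have finite weight decay cost at a depth depending only on $d$?

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
The first inequality in (a) holds because $t\mapsto t_+$ is positively homogeneous and $1$-Lipschitz. The second follows from $f=f_+-(-f)_+$. For (b), induction on $L$ shows that $g\circ S\in\lambda\cN_L$ whenever $g\in\cN_L$ and $\lambda>\Lip(S)$. For (c), the integral is a uniform limit of sums $\sum_j\mu(A_j)g_{p_j}$ over finite Borel partitions $\{A_j\}$.

The first inequality in (d) holds because, by induction, $\cB_L$ lies in the closure of $\cN_L$. For the second, fix $x_0\in\Omega$ and note that the constant function $1$ lies in every $\cB_L$. We claim that
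\[
\|g-g(x_0)\|_{\cV_L}\le5^{L-1}\qquad\text{for all }g\in\cN_L .
\]
This is clear for $L=1$. Assume it for $L$, and let $g\in\cN_L$. If $|g(x_0)|>2$, the $1$-Lipschitz function $g$ has constant sign on $\Omega$. Then $g_+-g_+(x_0)$ equals $0$ or $g-g(x_0)$, so its $\cV_{L+1}$ norm is at most $2\cdot5^{L-1}$. If $|g(x_0)|\le2$, then $\|g\|_{\cV_L}\le5^{L-1}+2$, and so $\|g_+-g_+(x_0)\|_{\cV_{L+1}}\le5^{L-1}+4\le5^L$. Taking absolutely convex combinations proves the claim for $L+1$. Scaling and passing to uniform limits gives $\|f-f(x_0)\|_{\cV_L}\le5^{L-1}[f]_L$, which implies (d).
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:stack} and~\ref{lem:directions}}\label{app:stacks}
\begin{proof}[Proof of Lemma~\ref{lem:stack}]
The set $A:=\bigcup_{j\ge1}\partial O_j$ is tame and nowhere dense. Its complement is the disjoint union of the open sets $O_0,\dots,O_J$, so every connected set that misses $A$ lies in one of them. Take a stack for $A$ from Theorem~\ref{th:valette}. Since the $E_i$ are closed and nested, the sets $\inte E_0$, $\R^d\setminus E_N$ and $C_1,\dots,C_N$ miss every $\partial E_i$, and hence miss $A$. The first two are unions of half-lines. As $O_1,\dots,O_J$ are bounded, these half-lines lie in $O_0$.

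It remains to subdivide the lenses. Let $\{\alpha<v^\top x<\beta\}$ be one of them. For $x'\in v^\perp$ with $\alpha(x')<\beta(x')$, the segment $\{x'+tv:\alpha(x')<t<\beta(x')\}$ lies in a single $O_j$. Let $U_j\subset v^\perp$ be the set of those $x'$ whose segment lies in $O_j$. Membership is decided by the midpoint of the segment, so $U_j$ is open and tame. The sets $U_0,\dots,U_J$ partition $\{\alpha<\beta\}\cap v^\perp$, so $\beta-\alpha$ vanishes on each $\partial U_j$. Thus $(\beta-\alpha)\one_{U_j}$ is continuous, and it is Lipschitz by (T4). The functions
\[
\alpha+(\beta-\alpha)\sum_{l\le j}\one_{U_l},\qquad j=-1,0,\dots,J,
\]
extended constantly along $v$, are therefore $v$-cylindrical and increase from $\alpha$ to $\beta$. Insert their subgraphs into the stack. The lens between those with indices $j-1$ and $j$ lies in $O_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
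A lens with direction $v$ is also a lens with direction $-v$. Moreover, a fixed invertible matrix $T$ maps a lens $C=\{\alpha<v^\top x<\beta\}$ to a lens with direction $u:=Tv/|Tv|$. Indeed, the linear function $\lambda(x):=|Tv|\,v^\top T^{-1}x-u^\top x$ vanishes at $u$, and
\[
T(C)=\big\{x:\ |Tv|\,\alpha(T^{-1}x)-\lambda(x)<u^\top x<|Tv|\,\beta(T^{-1}x)-\lambda(x)\big\}.
\]

Now apply Lemma~\ref{lem:stack} with $J=1$ and $O_1=T^{-1}O$, treating $T\in\mathrm{GL}_d(\R)$ as an \textit{additional parameter}. Over all pieces of the enlarged parameter set, only a finite set $\Lambda$ of directions occurs. Choose $\ell\in\R^d$ with $\ell^\top v\ne0$ for all $v\in\Lambda$. Then fix $T=e\ell^\top+\epsilon I$, with $\epsilon>0$ so small that $T$ is invertible and $Tv/|Tv|$ is within $1/8$ of $e$ or of $-e$ for every $v\in\Lambda$.

For this $T$, the lenses with $j(i)=1$ are disjoint and lie in $T^{-1}O$. They cover it up to the nowhere dense set $\bigcup_i\partial E_i$. Their images under $T$ are the required lenses.
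\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
\begin{proof}
Let $C=\{\alpha<v^\top x<\beta\}$. Write $x=x'+tv$ with $x'\in v^\perp$, and put $\varphi(t):=f(x'+tv)$. On the interval $(\alpha(x'),\beta(x'))$, the derivative $\varphi'$ is strictly increasing and takes values in $[-1,1]$. For $p\in[-1,1]$, let $s_p(x')$ be the unique minimizer of $\varphi(t)-pt$ on $[\alpha(x'),\beta(x')]$. Extend $s_p$ constantly along $v$. By (T1), this is a tame family.

\paragraph{The functions $s_p$ are uniformly Lipschitz.} The objective and the endpoints of the interval depend continuously on $(p,x')$, so limits of minimizers are minimizers. By uniqueness, $s_p(x')$ is jointly continuous. On the open set $\{\alpha<s_p<\beta\}$ we have $\partial_vf(x'+s_p(x')v)=p$. By the implicit function theorem, $s_p$ is $C^1$ there, with
\[
|\nabla s_p|\le\frac{\|D^2f\|}{\partial_v^2f}\le2 .
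\]
Everywhere else, $s_p$ equals $\alpha$ or $\beta$. By (T4), $\Lip(s_p)\le\max\{2,\Lip(\alpha),\Lip(\beta)\}$.

\paragraph{Computation of the integral.} Fix $x'$, and put
\[
I(t):=\int_{-1}^1(t-s_p)_+\,dp,\qquad m:=\frac12\int_{-1}^1s_p\,dp\in[\alpha,\beta].
\]
Then $I(t)=0$ for $t\le\alpha$, and $I(t)=2(t-m)$ for $t\ge\beta$. Hence $J=I-2(t-m)_+$ vanishes outside $C$. For $\alpha<t<\beta$, we have $s_p<t$ exactly when $p<\varphi'(t)$. Therefore $I'=\varphi'+1$ on $(\alpha,\beta)$, and
\[
I(t)=\varphi(t)-\varphi(\alpha)+t-\alpha,\qquad\alpha\le t\le\beta .
\]
Taking $t=\beta$ gives $m=\frac12(\alpha+\beta+\varphi(\alpha)-\varphi(\beta))$. The functions $\varphi(\alpha)=f(x'+\alpha(x')v)$ and $\varphi(\beta)=f(x'+\beta(x')v)$ are $v$-cylindrical, and hence so is $m$. On $C$ we obtain
\[
f-J=\varphi(\alpha)+\alpha-t+2(t-m)_+ .
\]
This formula shows that $J$ is tame, and \eqref{eq:J} shows that it is continuous. At each point of $C$, the function $f-J$ equals $\varphi(\alpha)+\alpha-t$ or $\varphi(\alpha)+\alpha-2m+t$. Both are reduced.
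\end{proof}

\subsection{Proof of Lemma~\ref{lem:glue}}\label{app:glue}
\begin{proof}
By (T4), $F$ is Lipschitz. Let $B$ be a fixed open ball outside which $F$ vanishes. For $j\ge1$, let $O_j$ be the interior of the set of $x\in B$ for which $j$ is the least index with $F(x)=g_j(x)$. These sets are disjoint, and their union is dense in $B$ by (T2). Put $O_0:=\R^d\setminus\overline B$ and $g_0:=0$. By continuity, $F=g_j$ on $\overline{O_j}$ for all $j\ge0$. Take the stack given by Lemma~\ref{lem:stack}.

\paragraph{One reduced function for each step of the stack.} For $1\le i\le N$, let
\[
P_i(x):=x+\big(\alpha_i(x)-v_i^\top x\big)v_i,\qquad G_i:=g_{j(i)}+(F-g_{j(i)})\circ P_i .
\]
The map $P_i$ projects onto $\partial E_{i-1}$ along $v_i$. It is tame, Lipschitz and constant along $v_i$, so $G_i$ is reduced. We claim that
\begin{equation}\label{eq:GF}
G_i=F\quad\text{on}\quad\{x:\alpha_i(x)\le v_i^\top x\le\beta_i(x)\}.
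\end{equation}
Let $x$ belong to this set. If $\alpha_i(x)<\beta_i(x)$, then $x$ and $P_i(x)$ both lie in $\overline{C_i}$, where $F=g_{j(i)}$. If $\alpha_i(x)=\beta_i(x)$, then $P_i(x)=x$. In both cases $G_i(x)=F(x)$.

The set in \eqref{eq:GF} contains $\partial E_{i-1}$, $\partial E_i$ and $E_i\setminus E_{i-1}$. Put $G_0=G_{N+1}:=0$. These agree with $F$ on $E_0$ and on $\overline{\R^d\setminus E_N}$, since both sets lie in $\overline{O_0}$. It follows that the reduced function $\Delta_i:=G_{i+1}-G_i$ vanishes on all of $\partial E_i$, for $0\le i\le N$. Since the $E_i$ are nested, telescoping gives
\begin{equation}\label{eq:tele}
F=\sum_{i=0}^N\Delta_i\,\one_{\R^d\setminus E_i}.
\end{equation}

\paragraph{Two neurons for each term.} By \eqref{eq:stack}, $E_i=\{\tau_i\le0\}$, where $\tau_i(x)=v^\top x-\xi(x)$ for some fixed unit vector $v$ and some $v$-cylindrical $\xi$. The function $\tau_i$ is reduced, and $x-\tau_i(x)v\in\partial E_i$ for every $x$. If $K>0$ is a fixed Lipschitz constant for all the $\Delta_i$, we get $|\Delta_i|\le K|\tau_i|$. So $K\tau_i+\Delta_i$ is nonnegative where $\tau_i>0$ and nonpositive where $\tau_i\le0$. Hence
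\[
\Delta_i\,\one_{\R^d\setminus E_i}=(K\tau_i+\Delta_i)_+-(K\tau_i)_+ .
\]
Substituting into \eqref{eq:tele} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
\begin{proof}
After dividing by a fixed constant, we may assume that $f$ is $1$-Lipschitz. Let $B$ be a fixed open ball outside which $f$ vanishes. By (T1) and (T2), the set $U$ of points of $B$ near which $f$ is $C^2$ is tame, open and dense in $B$.

\paragraph{Partition by the normalized Hessian.} Fix symmetric matrices $Q_1,\dots,Q_q$ of norm one such that every symmetric matrix of norm one is within $1/4$ of one of them. Let $O_j$ be the interior of the set of points of $U$ at which $D^2f\ne0$ and $j$ is the least index with
\[
\Big\|\frac{D^2f}{\|D^2f\|}-Q_j\Big\|\le\frac14 .
\]
Let $O_{\mathrm{flat}}$ be the interior of $\{x\in U:D^2f(x)=0\}$. These open tame sets are disjoint, and their union is dense in $B$ by (T2). By (T3), $O_{\mathrm{flat}}$ has finitely many components. On each of them $f$ agrees with an affine function of slope at most one, which is reduced.

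\paragraph{Lenses aligned with the Hessian.} Choose a unit vector $e_j$ and a sign $\varsigma_j\in\{\pm1\}$ with $Q_je_j=\varsigma_je_j$. If $v$ is a unit vector with $|v-e_j|\le1/8$, then $\varsigma_jv^\top Q_jv\ge3/4$. Therefore
\[
\varsigma_j\,\partial_v^2f\ge\tfrac12\|D^2f\|>0\quad\text{on }O_j .
\]
Apply Lemma~\ref{lem:directions} to each pair $(O_j,e_j)$. For each resulting lens $C\subset O_j$, put $\varsigma_C:=\varsigma_j$, and let $J_C$ be the function given by Lemma~\ref{lem:curv} for $\varsigma_Cf$.

\paragraph{The remainder.} The function $F:=f-\sum_C\varsigma_CJ_C$ is tame and continuous, and it vanishes outside $B$. Since the lenses are disjoint, $F=\varsigma_C(\varsigma_Cf-J_C)$ on $C$, while $F=f$ on $O_{\mathrm{flat}}$. So there are finitely many reduced functions, including $0$, such that $F$ agrees with one of them at each point of a dense subset of $\R^d$. The set of points with this property is closed, so it is all of $\R^d$.

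By Lemma~\ref{lem:glue}, $F$ is a finite sum of terms $\pm g_+$ with $g$ reduced. Combining this with \eqref{eq:J}, and writing $g_+=\frac12\int_{-1}^1g_+\,dp$ for the terms that do not involve $p$, we obtain \eqref{eq:super}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
By \eqref{eq:easy} and the nesting of the balls, it suffices to prove the upper bound for $L=L^*(k,d)$. The parameters with $0<\|f_\theta\|_{\Lip}<\infty$ form a tame set, and there is nothing to prove for the others. Dividing by the tame function $\theta\mapsto\|f_\theta\|_{\Lip}$, we may assume that $\|f\|_{\Lip}=1$. The formula $x\mapsto\min_{u\in\Omega}(f(u)+|x-u|)$ of \cite{mcshane} extends $f$ to a tame $1$-Lipschitz function on $\R^d$. By Lemma~\ref{lem:basic}(d), it remains to bound $[f]_{L,\Omega}$ by a fixed constant.

\paragraph{Depth $d+1$.} We prove the following statement by induction on $n$:
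\begin{equation}\label{eq:ind}
\sup_\theta\,[h]_{n+1,R\bB^n}<\infty\quad\text{for every tame Lipschitz family $h$ on $\R^n$ and every fixed $R>0$.}
\end{equation}
Let $n=1$. The derivative $h'$ is bounded, and by (T3) it is monotone on each of finitely many intervals that cover $\R$ up to a finite set. So the measure $D^2h$ has uniformly bounded total variation. On $[-R,R]$,
\[
h(x)=h(-R)+h'(-R^+)(x+R)_++\int_{(-R,R)}(x-p)_+\,d(D^2h)(p),
\]
and Lemma~\ref{lem:basic}(a,c) gives \eqref{eq:ind}.

Now let $n\ge2$. The function $(h-h(0))\min\{1,(R+1-|x|)_+\}$ is tame and Lipschitz, vanishes outside a fixed ball, and differs from $h$ by a constant on $R\bB^n$. Represent it by Proposition~\ref{prop:reduce}. Each cylindrical summand of $g_{i,p}$ is a tame Lipschitz family on a fixed hyperplane $v^\perp\cong\R^{n-1}$, with parameter $(\theta,p)$, composed with the orthogonal projection onto $v^\perp$. By the induction hypothesis and Lemma~\ref{lem:basic}(b), $[g_{i,p}]_{n,R\bB^n}$ is bounded uniformly in $(\theta,p)$. Lemma~\ref{lem:basic}(a,c) now gives \eqref{eq:ind}.

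Taking $n=d$ proves the theorem when $k=d$. From now on, let $k<d$, so that $L=k+2$.

\paragraph{Covering the domain by graphs.} We claim that a tame set $\Omega\subset\R^d$ of dimension at most $k$ is contained in finitely many sets
\[
\Gamma=\{x'+\phi(x'):x'\in V\},
\]
where $V$ is a fixed $k$-dimensional subspace and $\phi:V\to V^\perp$ is tame and Lipschitz. We use induction on $d-k$, the case $d=k$ being trivial. If $k<d$, then $\Omega$ has empty interior. By Theorem~\ref{th:valette}, it lies in finitely many hypersurfaces $\{v^\top x=\xi(x)\}$ with $\xi$ a $v$-cylindrical function. For each of these, the projection of $\Omega$ onto $v^\perp$ has dimension at most $k$. By induction, it is covered by graphs $\{x'+\phi(x'):x'\in V\}$ in $v^\perp$. Replacing $\phi(x')$ by $\phi(x')+\xi(x'+\phi(x'))v$ lifts these graphs to the hypersurface, which proves the claim.

\paragraph{A bump of variable width in one layer.} Let $n:=d-k$ and $\chi(z):=(1-|z|^2)_+^{n+3}$. There is a finite, compactly supported signed measure $\mu$ on $\R^n\times\R$ with
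\begin{equation}\label{eq:radon}
\chi(z)=\int(\omega^\top z-b)_+\,d\mu(\omega,b),\qquad z\in\R^n .
\end{equation}
This is a standard consequence of Radon inversion, as in \cite{ongie}, and we recall the argument. Let $\nu\in\{n,n+1\}$ be odd, and define $\chi\in C_c^{\nu+1}(\R^\nu)$ by the same formula. For a unit vector $\omega$, let $\rho(b)$ be the integral of $\chi$ over $\{\omega^\top z=b\}$. Then $\rho\in C_c^{\nu+1}(\R)$ does not depend on $\omega$, and $\hat\rho(t)=\hat\chi(t\omega)=O(|t|^{-\nu-1})$. Since $|t|^{\nu-1}=t^{\nu-1}$, Fourier inversion in polar coordinates gives
\[
\chi(z)=c_\nu\int_{|\omega|=1}\rho^{(\nu-1)}(\omega^\top z)\,d\omega
=c_\nu\int_{|\omega|=1}\int_{-1}^1\rho^{(\nu+1)}(b)\,(\omega^\top z-b)_+\,db\,d\omega
\]
for a real constant $c_\nu$. Restricting to $\R^n$ gives \eqref{eq:radon}.

For $h\ge0$ and $z\in\R^n$, define the Lipschitz function
\[
\Psi(h,z):=\int(\omega^\top z-bh)_+\,d\mu(\omega,b).
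\]
It equals $h\chi(z/h)$ for $h>0$, and by continuity it vanishes for $h=0$. Hence $\Psi$ is semialgebraic, and
\begin{equation}\label{eq:Psi}
\Psi(h,0)=h,\qquad\Psi(h,z)=0\quad\text{whenever }|z|\ge h .
\end{equation}

\paragraph{Treating the graphs one at a time.} Let $\Gamma_1,\dots,\Gamma_q$ cover $\Omega$, and put $f_0:=f$. Suppose that $f_{i-1}$ is tame and $K$-Lipschitz on $\R^d$, with $K$ fixed, and vanishes on $\Gamma_1\cup\dots\cup\Gamma_{i-1}$. Let $\Gamma_i$ be the graph of $\phi:V\to V^\perp$. Write $x=x'+x''$ with $x'\in V$ and $x''\in V^\perp\cong\R^n$, and define
\[
h(x):=f_{i-1}(x'+\phi(x')),\qquad z(x):=K\big(x''-\phi(x')\big),\qquad g_i:=\Psi(h_+,z)-\Psi((-h)_+,z).
\]
On $\Gamma_i$ we have $z=0$, so $g_i=h=f_{i-1}$. At any zero $x$ of $f_{i-1}$, the Lipschitz bound gives $|h(x)|\le|z(x)|$, so $g_i(x)=0$ by \eqref{eq:Psi}. Thus $f_i:=f_{i-1}-g_i$ is tame, Lipschitz, and zero on $\Gamma_1\cup\dots\cup\Gamma_i$.

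The functions $h_+$ and $(-h)_+$ and the coordinates of $\phi$ are tame Lipschitz functions of the $k$ variables $x'$. By \eqref{eq:ind} and Lemma~\ref{lem:basic}(a,b), the seminorms $[\,\cdot\,]_{k+1,\bB^d}$ of $h_+$, $(-h)_+$ and the coordinates of $z$ are uniformly bounded. The integral defining $\Psi$ and Lemma~\ref{lem:basic}(a,c) then bound $[g_i]_{k+2,\bB^d}$ uniformly. Since $f=g_1+\dots+g_q$ on $\Omega$, the proof is complete.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zoom}}\label{app:zoom}
\begin{proof}
For a function $g$ on $\R^{n+1}$, put $Z_yg:=r(y)^{-1}g\circ\iota_y$. The map $Z_y$ is linear and commutes with taking positive parts. It sends constants to constants and $\cN_1$ into $\cN_1$. Write $D_L(h):=e_L(h,1)$ for $h\in C(\Omega)$. Since $\cN_L$ is absolutely convex and invariant under adding constants, and $t\mapsto t_+$ is $1$-Lipschitz,
\begin{equation}\label{eq:D}
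D_L\Big(b+\sum_ja_jh_j\Big)\le\sum_j|a_j|D_L(h_j)\quad\text{if }\sum_j|a_j|\le1,\qquad D_{L+1}(h_+)\le D_L(h).
\end{equation}

Let $\ell\in\cN_1$ be an affine function on $\R^{n+1}$. The function $Z_y(\ell_+)$ is $1$-Lipschitz, so it is within $R$ of a constant on $\Omega$, and $D_1(Z_y(\ell_+))\le R$. Suppose that $\ell$ is constant, or that its zero set is at distance more than $R\,r(y)$ from $c(y)$. Then $Z_y(\ell_+)$ agrees on $\Omega$ with $0$ or with $Z_y\ell$, so $D_1(Z_y(\ell_+))=0$. By (ii), it follows that $\bE D_1(Z_y(\ell_+))\le R\delta$.

Using \eqref{eq:D} and induction on $L$, we obtain
\[
\bE\,D_L(Z_yg)\le R\delta\qquad\text{for every }g\in\cN_{L+1}.
\]
So for each $g\in M\cN_{L+1}$ there is a $y$ with $e_L(Z_yg,M)\le MR\delta$. By (i), $\|f-Z_yg\|_{C(\Omega)}\le r_0^{-1}\|f^*-g\|_{C(\Omega^*)}$. Add these two estimates and take the infimum over $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
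\begin{proof}
We build the examples recursively and then apply Lemma~\ref{lem:zoom} at each step.

\paragraph{Construction.} Let $\Omega_0:=\{-1,0,1\}\subset\R$ and $f_0(u):=|u|$. Given $\Omega_{n-1}\subset\R^n$ and $f_{n-1}$, put
\[
c(y):=(y,y^2,\dots,y^{n+1}),\qquad r(y):=y^{n+2},\qquad\iota_y(u):=c(y)+r(y)(0,u),
\]
and define
\[
\Omega_n:=\{\iota_y(u):y\in[0,1],\ u\in\Omega_{n-1}\}\subset\R^{n+1},\qquad f_n(\iota_y(u)):=r(y)f_{n-1}(u).
\]
The map $(y,u)\mapsto\iota_y(u)$ is polynomial and is injective for $y>0$, while $r(0)=0$. So $\Omega_n$ is a compact semialgebraic set of dimension $n$, and $f_n$ is well defined and semialgebraic.

Each $f_n$ is Lipschitz. To see this, suppose that $f_{n-1}$ is $K$-Lipschitz and $\Omega_{n-1}\subset R\bB^n$. For $h,h'\ge0$ and $u,u'\in\Omega_{n-1}$,
\[
|hf_{n-1}(u)-h'f_{n-1}(u')|\le\big(\|f_{n-1}\|_\infty+KR\big)|h-h'|+K|hu-h'u'| .
\]
At the point $x=\iota_y(u)$, both $h=r(y)=x_1^{n+2}$ and $(0,hu)=x-c(x_1)$ are polynomial functions of $x$. They are therefore Lipschitz on the compact set $\Omega_n$, and so is $f_n$.

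\paragraph{Hyperplanes rarely come close to the curve.} For a hyperplane $H\subset\R^{n+1}$, we have $\dist(c(y),H)=|P(y)|$, where $P$ is a polynomial of degree at most $n+1$ whose nonconstant coefficients form a unit vector. By equivalence of norms, $\max_{[0,1]}|P|$ is bounded below by a positive constant depending only on $n$. The Remez inequality (\cite{borwein}, Section 5.1) gives
\[
\max_{[0,1]}|P|\le(4/|S|)^{n+1}\sup_S|P|
\]
for every $S\subset[0,1]$ of positive measure $|S|$. Hence $\{y\in[0,1]:|P(y)|\le t\}$ has measure at most $C_nt^{1/(n+1)}$. Let $y$ be uniform on $[\eta,2\eta]$, where $0<\eta\le1/2$, and take $t=R(2\eta)^{n+2}$. Then hypothesis (ii) of Lemma~\ref{lem:zoom} holds with $\delta=O(\eta^{1/(n+1)})$. The lemma gives
\begin{equation}\label{eq:rec}
e_n(f_{n-1},M)\le\eta^{-(n+2)}e_{n+1}(f_n,M)+CM\eta^{1/(n+1)},
\end{equation}
with $C$ depending only on $n$.

\paragraph{Induction.} We show that $e_{n+1}(f_n,M)\ge\kappa_nM^{-a_n}$ for all $M\ge1$, with constants $\kappa_n,a_n>0$. The second difference $g(1)-2g(0)+g(-1)$ is $0$ for affine $g$ and $2$ for $f_0$. So $e_1(f_0,M)\ge1/2$, and we may take $\kappa_0=1/2$ and $a_0=1$.

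For the inductive step, choose $\eta=\eta_0M^{-(a_{n-1}+1)(n+1)}$ in \eqref{eq:rec}. If $\eta_0\in(0,1/2]$ is small enough, the last term is at most $\frac12\kappa_{n-1}M^{-a_{n-1}}$. Therefore
\[
e_{n+1}(f_n,M)\ge\tfrac12\kappa_{n-1}\,\eta^{n+2}M^{-a_{n-1}},
\]
which has the required form.

\paragraph{Conclusion.} Replace $\Omega_n$ by $\rho\Omega_n$ and $f_n$ by $\rho f_n(\cdot/\rho)$, with $\rho>0$ so small that the domain lies in $\bB^{n+1}$. This multiplies $e_{n+1}(f_n,M)$ by $\rho$.

If $k<d$, then $L=k+1$. Take $f_k$ on $\Omega_k\subset\R^{k+1}\subset\R^d$, noting that a function in $\cN_L$ restricts to a function in $\cN_L$ on any subspace. If $k=d$, then $L=d$. Take the extension of $f_{d-1}$ from $\Omega_{d-1}$ to $\bB^d$ by McShane's formula, which is semialgebraic and Lipschitz. In both cases the claimed bound follows, because $M\cB_L$ lies in the uniform closure of $M\cN_L$.
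\end{proof}

\subsection{Proof of Proposition~\ref{prop:arch}}\label{app:arch}
\begin{proof}
Since $\sigma$ is Lipschitz and not affine, it is not a polynomial. The functions $y\mapsto\sigma(ay+b)$ therefore span an infinite-dimensional space (\cite{leshno}). For each $n\ge1$, choose $\gamma_n:\R\to\R^n$ whose coordinates are multiples of such functions and, together with $1$ and $y$, are linearly independent. Scale $\gamma_n$ so that $|\gamma_n|\le1/4$ on $[0,1/2]$. For $\epsilon_1,\dots,\epsilon_{d-1}\in(0,1/4]$, define $F_n:\R^n\to\R$ by
\[
F_1:=\sigma,\qquad F_{n+1}(y,x):=\epsilon_nF_n\Big(\frac{x-\gamma_n(y)}{\epsilon_n}\Big),\qquad y\in\R,\ x\in\R^n .
\]
Then $F_d$ is a network with skip connections and $1+\sum_{n<d}n$ neurons. We have
\[
\Lip(F_{n+1})\le(1+\Lip(\gamma_n))\Lip(F_n),\qquad|F_{n+1}(0)|\le|F_n(0)|+\Lip(F_n).
\]
So $\|F_d\|_{\Lip}$ on $\bB^d$ is bounded independently of the $\epsilon_i$.

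We show by induction that the supremum of $[F_n]_{n,\bB^n}$ over the $\epsilon_i$ is infinite. For $n=1$ this holds because the analytic function $\sigma$ is not affine on $[-1,1]$.

For the inductive step, apply Lemma~\ref{lem:zoom} with $\Omega=\bB^n$, $\Omega^*=\bB^{n+1}$, $f=F_n$ and $f^*=F_{n+1}$. Take $y$ uniform on $[0,1/2]$, $c(y)=(y,\gamma_n(y))$ and $r(y)=\epsilon_n$. Hypothesis (i) holds by construction. Hypothesis (ii) holds with
\[
\delta(\epsilon_n):=\sup_H\Pr\{\dist(c(y),H)\le\epsilon_n\},
\]
and this tends to $0$ with $\epsilon_n$. Otherwise, by compactness of the set of hyperplanes meeting $\bB^{n+1}$, some hyperplane would contain $c(y)$ with positive probability. By analyticity it would contain the whole curve, contradicting linear independence.

Suppose that $[F_{n+1}]_{n+1}<M$ for all values of $\epsilon_1,\dots,\epsilon_n$. The lemma gives $e_n(F_n,M)\le M\delta(\epsilon_n)$. Since $F_n$ does not depend on $\epsilon_n$, letting $\epsilon_n\to0$ yields $[F_n]_n\le M$ for all $\epsilon_1,\dots,\epsilon_{n-1}$. This contradicts the induction hypothesis. The proposition now follows from Lemma~\ref{lem:basic}(d).
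\end{proof}

\end{document}
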